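# Minimax Good-Toulmin type estimators for unseen species with a given frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Poisson sample of expected size $n$ is drawn from a population with unknown species proportions, and an additional sample of expected size $\lambda n$ is planned. We study the estimation of: i) the number $U_{\lambda n,r}$ of unseen species that will have frequency $r$ in the additional sample; ii) the total probability $V_{\lambda n,r}$ of the species that will have frequency $r$ in the enlarged sample. For $\lambda\ge\lambda_0>1$, $n\ge3$ and every frequency $r\le(1+\lambda)n-1$, we determine both minimax risks up to constants depending only on $\lambda_0$. Explicit linear estimators attain them. For fixed $r$ and $\lambda>1$, the normalized risk for $U_{\lambda n,r}$ has exact order $(\log n)^{2r-3}(\log n/n)^{2/(1+\lambda)}$. When error is measured relative to the null estimator, the range of predictability is $\lambda=o(\log n)$ even for growing $r$, provided that the largest expected number of species involved diverges. For $\lambda\ge\lambda_0>0$ we determine the risks up to logarithmic factors. For fixed $\lambda>0$, the exponent of the risk for $V_{\lambda n,r}$ falls from $\min\{1,2/(1+\lambda)\}$ to $1/(1+\lambda)$ as $r/\log n$ increases from $0$ to $1/(4+4\lambda)$.

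**Keywords:** discovery probability; Good-Toulmin type estimators; Hermite polynomials; limit of predictability; minimax risk; rare species.

## 1 Introduction

Predicting what further sampling will reveal about a population is a problem that goes back to Fisher et al. (1943). Let $(p_i)_{i\ge1}$ be unknown species proportions. Write $N_{n,i}$ for the frequency of species $i$ in an observed sample of expected size $n$, and $N_{\lambda n,i}$ for its frequency in an unobserved sample of expected size $\lambda n$. The classical target is the number $U_{\lambda n}$ of species that occur only in the second sample. Questions about rare species, and about the value of further sampling, lead to the finer statistics

$$
U_{\lambda n,r}:=\sum_{i\ge1}\mathbb 1_{\{N_{n,i}=0,\ N_{\lambda n,i}=r\}}\quad(r\ge1),\qquad
V_{\lambda n,r}:=\sum_{i\ge1}p_i\,\mathbb 1_{\{N_{n,i}+N_{\lambda n,i}=r\}}\quad(r\ge0).\tag{1}
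$$

Most of the literature concerns $U_{\lambda n}$. Good and Toulmin (1956) found an unbiased estimator, which Efron and Thisted (1976) smoothed for use when $\lambda>1$. Orlitsky et al. (2016) proved that the normalized mean square error (NMSE) can be made to vanish if and only if $\lambda=o(\log n)$. For fixed $\lambda>1$, Polyanskiy and Wu (2019) showed that the minimax NMSE is $n^{-2/(1+\lambda)}$ up to logarithmic factors. Eriksson (2026) reduced the logarithmic factor in the upper bound, and Han et al. (2026) attained the same exponent by nonparametric maximum likelihood. These works leave a logarithmic gap between the upper and lower bounds.

The statistics (1) were studied by Camerlenghi et al. (2017). Their Theorem 3 gives, for $\lambda>1$, Euler-smoothed estimators of $U_{\lambda n,r}$ and $V_{\lambda n,r}$ with NMSE at most

$$
A_r(\lambda)\frac{\log_2^{2r}(n)}{n^{\log_2(1+1/\lambda)}}\qquad\text{and}\qquad B_r(\lambda)\frac{\log_2^{2r+2}(n)}{n^{\log_2(1+1/\lambda)}},\tag{2}
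$$

where $A_r$ and $B_r$ are bounded functions. They deduce a range of predictability of order $\log n/(2r\log\log n)$. They describe this range as the best possible, but give no minimax lower bound. Hao and Li (2020) considered the number of unseen species that will appear at least $\mu$ times, for which they report a limit of predictability of order $(\log n)/\mu$. Since $U_{\lambda n,r}$ is a difference of two such counts, their work already removes the factor $\log\log n$ when $r$ is fixed.

In this paper we determine the minimax NMSE for both statistics (1) under the Poisson abundance model. For $\lambda\ge\lambda_0>1$ our upper and lower bounds differ by a factor depending only on $\lambda_0$, and the frequency may be as large as $(1+\lambda)n-1$. For fixed $r$ and $\lambda>1$, this improves (2) by a power of $n$ and identifies the exact power of $\log n$. The uniformity in $r$ gives two further results. First, relative to the null estimator, the range of predictability does not shrink as $r$ grows, as long as the largest expected number of species involved diverges. Second, the exponent known for $U_{\lambda n}$ ceases to describe the risk for $V_{\lambda n,r}$ when $r$ is of order $\log n$. We compute the exponent that replaces it for every fixed $\lambda>0$.

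Our estimators truncate a Fourier integral, as in kernel deconvolution (Stefanski and Carroll (1990), and Zhang (1995) for discrete mixtures). We take the transform in the square root of the Poisson mean, the variance-stabilizing scale also used by Han et al. (2026). The lower bound applies Le Cam's method to two priors (Tsybakov (2009), Section 2.7.4), built from a signed mixing measure as in Polyanskiy and Wu (2019). Our bounds on Hermite polynomials use Sonin's monotonicity argument (Szegő (1975), Chapter 7). Two constructions remove all logarithmic losses: a correction of the estimator at the truncation point, and a perturbation cut out of the Fourier transform of the target itself.

Section 2 defines the estimators and states the main theorem. Section 3 treats frequencies that grow with $n$. Section 4 lists what remains open. The appendix contains the proofs.

## 2 Minimax Good-Toulmin type estimators

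In the Poisson abundance model the variables $N_{n,i}$ and $N_{\lambda n,i}$ are independent and Poisson, with means $np_i$ and $\lambda np_i$. Let $M_{n,j}$ be the number of species with $N_{n,i}=j$. An estimator is any function of the observed sample. As in Camerlenghi et al. (2017), the NMSE for $U_{\lambda n,r}$ is the mean square error divided by $(\lambda n/r)^2$, and the NMSE for $V_{\lambda n,r}$ is the mean square error itself. The minimax risks are

$$
\mathscr R^U_{n,\lambda,r}:=\inf_{\hat U}\sup_{(p_i)}\Big(\frac r{\lambda n}\Big)^2\mathbb E[(\hat U-U_{\lambda n,r})^2],\qquad
\mathscr R^V_{n,\lambda,r}:=\inf_{\hat V}\sup_{(p_i)}\mathbb E[(\hat V-V_{\lambda n,r})^2].
$$

Put $T:=1+\lambda$, $\kappa_r:=(\lambda/T)^r$ and $\pi_j(x):=e^{-x}x^j/j!$. Then

$$
\mathbb E[V_{\lambda n,r}]=\theta_r:=\sum_{i\ge1}p_i\pi_r(Tnp_i),\qquad
\mathbb E[U_{\lambda n,r+1}]=\frac{\lambda n\kappa_r}{r+1}\,\theta_r,\tag{3}
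$$

so we treat $U_{\lambda n,r+1}$ and $V_{\lambda n,r}$ together. With $H_k$ and $L_r^{(-1/2)}$ the Hermite and Laguerre polynomials, define

$$
\phi_r(t):=e^{-t^2}L_r^{(-1/2)}(t^2),\qquad \psi_j(t):=e^{-t^2/2}\frac{H_{2j}(t)}{H_{2j}(0)}.
$$

We use two classical identities, derived in A.1:

$$
\pi_r(u^2)=\frac2{\sqrt\pi}\int_0^\infty\phi_r(t)\cos(2tu)\,\mathrm dt,\qquad
\sum_{j\ge0}\pi_j(u^2)\psi_j(t)=e^{-t^2/2}\cos(2tu).\tag{4}
$$

The first expands the target in cosines, and the second supplies an unbiased estimator of each cosine. Set

$$
J:=\log n+\frac rT,\qquad \ell:=\log\Big(1+\frac nJ\Big),\qquad \eta:=\frac\ell T,\qquad \epsilon:=\frac1{2J},\qquad T_*:=\frac{T-\epsilon}{1-\epsilon},
$$

and define the weights

$$
f_j:=\frac2{\sqrt\pi}\,\frac{(1-\epsilon)^j}{(1-\epsilon/T)^r}\int_0^{\sqrt\eta}\phi_r(t)\,e^{T_*t^2/2}\Big[\psi_j\big(t\sqrt{T_*}\big)-\psi_j\big(\sqrt{\eta T_*}\big)\Big]\mathrm dt.\tag{5}
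$$

The factor $(1-\epsilon)^j$ damps the contribution of abundant species. The subtracted term cancels the peak of $\psi_j$ near its turning point. Our estimators are

$$
\hat V^*_{\lambda n,r}:=\frac1n\sum_{j\ge0}(j+1)f_jM_{n,j+1},\qquad
\hat U^*_{\lambda n,r+1}:=\frac{\lambda n\kappa_r}{r+1}\,\hat V^*_{\lambda n,r}.\tag{6}
$$

The risks are expressed through

$$
\Lambda_r(v):=2\int_v^\infty e^{-2s}L_r^{(-1/2)}(s)^2\,\mathrm ds,\qquad \nu_r:=\frac{\sqrt{r+1}}{Tn}.
$$

We write $a\asymp b$ when $a/b$ lies between two positive constants.

**Theorem 1** *Let $\lambda_0>1$. For all $n\ge3$, all $\lambda\ge\lambda_0$ and all integers $r$ with $0\le r\le Tn-1$,*

*i)*
$$
\mathscr R^U_{n,\lambda,r+1}\asymp\kappa_r^2\,\frac{\Lambda_r(\eta)}{1+\eta}+\kappa_r\nu_r;
$$

*ii)*
$$
\mathscr R^V_{n,\lambda,r}\asymp\frac{\Lambda_r(\eta)}{1+\eta}+\nu_r.
$$

*The constants depend only on $\lambda_0$, and the estimators (6) attain the upper bounds.*

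See A.3–A.5 for the proof. In each formula the first term is the cost of not knowing $(p_i)_{i\ge1}$. The second comes from the randomness of the additional sample. For fixed $r$ and $\lambda$ the first term dominates.

**Corollary 2** *Fix $\lambda>1$. As $n\to+\infty$, with constants depending on $r$ and $\lambda$,*

*i) for any fixed $r\ge1$*
$$
\mathscr R^U_{n,\lambda,r}\asymp(\log n)^{2r-3}\Big(\frac{\log n}n\Big)^{2/(1+\lambda)};
$$

*ii) for any fixed $r\ge0$*
$$
\mathscr R^V_{n,\lambda,r}\asymp(\log n)^{2r-1}\Big(\frac{\log n}n\Big)^{2/(1+\lambda)}.
$$

By strict convexity, $-\log_2(1-s)<2s$ for $0<s<1/2$. Taking $s=1/T$ gives $\log_2(1+1/\lambda)<2/(1+\lambda)$, so these rates are polynomially smaller than (2).

Corollary 2 also covers the number of rare unseen species, $\sum_{r\le\tau}U_{\lambda n,r}$, for fixed $\tau$. By Minkowski's inequality, the minimax root mean square error is subadditive in the statistic. The errors for $r<\tau$ are of smaller order than the error for $r=\tau$. Hence the sum has the same order of minimax mean square error as $U_{\lambda n,\tau}$.

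Since Theorem 1 is uniform in $\lambda$, it gives the limit of predictability together with its leading constant.

**Corollary 3** *Fix $r\ge0$, let $\mathscr R_{n,\lambda}$ be either $\mathscr R^U_{n,\lambda,r+1}$ or $\mathscr R^V_{n,\lambda,r}$, and put $\lambda_n^*(\delta):=\sup\{\lambda\ge2:\mathscr R_{n,\lambda}\le\delta\}$. Then*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to+\infty}\ \Big|\lambda_n^*(\delta)\,\frac{\log(1/\delta)}{2\log n}-1\Big|=0.
$$

Thus the range $\log n/(2r\log\log n)$ is not optimal in the minimax sense, and the leading constant of the optimal range does not depend on $r$. See A.6 for the proofs of all corollaries.

## 3 Good-Toulmin type estimators for growing frequencies

To apply Theorem 1 when $r$ grows, we need bounds on $\Lambda_r$ that are uniform in $r$. They are proved in A.2, independently of Theorem 1.

**Proposition 4** *Let $r\ge0$ and $0\le v\le v'$. With absolute constants,*

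*i) $\phi_r(\sqrt v)^2\le\Lambda_r(v)$, and $e^{-2(v'-v)}\Lambda_r(v)\le\Lambda_r(v')\le12e^{-(v'-v)/6}\Lambda_r(v)$;*

*ii) $\Lambda_r(v)\asymp e^{-v}/(r+1)$ if $v\le2r$;*

*iii) $c(r+1)^{-2}\Gamma_r(v)\le\Lambda_r(v)\le C\,\Gamma_r(v)$, where $\Gamma_r(v):=\inf_{0<z\le1}z^{-2r}e^{-2v/(1+z)}$.*

When $r\to+\infty$, even the null estimator, which always returns $0$, has vanishing NMSE. We therefore measure predictability against its worst-case NMSE, denoted by $\mathscr N^U_{n,\lambda,r}$ or $\mathscr N^V_{n,\lambda,r}$.

**Corollary 5** *Let $\lambda$ and $r$ depend on $n$, with $\lambda\ge\lambda_0>1$ and $0\le r\le Tn-1$. As $n\to+\infty$,*

*i) $\mathscr R^U_{n,\lambda,r+1}/\mathscr N^U_{n,\lambda,r+1}\to0$ if and only if $\lambda=o(\log n)$ and $\kappa_r\lambda n/(r+1)^{3/2}\to+\infty$;*

*ii) $\mathscr R^V_{n,\lambda,r}/\mathscr N^V_{n,\lambda,r}\to0$ if and only if $\lambda=o(\log n)$ and $\lambda n/(r+1)^{3/2}\to+\infty$.*

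The second condition in i) says that $\sup_{(p_i)}\mathbb E[U_{\lambda n,r+1}]$ diverges, and the second condition in ii) is analogous. They arise from the randomness of the additional sample alone. Subject to them, the range is $\lambda=o(\log n)$ at every frequency.

The rate of convergence does depend on the frequency. The next theorem allows us to describe this dependence for $\lambda\le1$ as well, at the price of logarithmic factors.

**Theorem 6** *Let $\lambda_0>0$, $n\ge3$, $\lambda\ge\lambda_0$ and $0\le r\le Tn-1$. Put $\Xi:=\max_{0\le s\le\eta}e^{-T(\eta-s)}\Lambda_r(s)$. With positive constants depending only on $\lambda_0$,*

*i)* $\ c\,\big(\kappa_r^2\,\Xi\log^{-2}n+\kappa_r\nu_r\big)\le\mathscr R^U_{n,\lambda,r+1}\le C\,\big(\kappa_r^2\,\Xi\log^3n+\kappa_r\nu_r\big)$;

*ii)* $\ c\,\big(\Xi\log^{-2}n+\nu_r\big)\le\mathscr R^V_{n,\lambda,r}\le C\,\big(\Xi\log^3n+\nu_r\big)$.

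*The estimators (6) attain the upper bounds.*

**Corollary 7** *Fix $\lambda>0$, suppose that $r/\log n\to\rho\in[0,\infty)$, and define*

$$
\gamma(\lambda,\rho):=\sup_{0<z\le1}\Big\{2\rho\log z+\min\Big(1,\frac2{(1+\lambda)(1+z)}\Big)\Big\},\qquad h:=\rho\log(1+1/\lambda).
$$

*Then*

*i)* $\ \mathscr R^U_{n,\lambda,r+1}=n^{-\min\{\gamma(\lambda,\rho)+2h,\ 1+h\}+o(1)}$;

*ii)* $\ \mathscr R^V_{n,\lambda,r}=n^{-\gamma(\lambda,\rho)+o(1)}$.

At $\rho=0$ we have $\gamma=\min\{1,2/T\}$, the exponent of Polyanskiy and Wu (2019). Differentiating in $z$ shows that $\gamma>1/T$ for $\rho<1/(4T)$ and that $\gamma=1/T$ for $\rho\ge1/(4T)$. For $\lambda\ge1$ the exponent is therefore halved. For $\lambda<1$ and $\rho\le(1-\lambda)/4$ the same calculation gives

$$
\gamma(\lambda,\rho)=1-2\rho\log\frac{1+\lambda}{1-\lambda}.
$$

So even for $\lambda<1$, no estimator of $V_{\lambda n,r}$ keeps the rate $1/n$ once $r$ is of order $\log n$.

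## 4 Summary and concluding remarks

We determined the minimax NMSE for $U_{\lambda n,r+1}$ and $V_{\lambda n,r}$ up to constants, uniformly over $n\ge3$, $\lambda\ge\lambda_0>1$ and $r\le(1+\lambda)n-1$. The optimal estimators are linear in the frequency counts, and each weight is a one-dimensional integral.

Three questions remain. Our constant in Theorem 1 diverges as $\lambda_0\downarrow1$, and for $\lambda\le1$ or $\lambda\to1$ Theorem 6 leaves a gap of order $\log^5n$. We have not identified the sharp asymptotic constant in Corollary 2. Finally, our proofs cover the Poisson abundance model only, and we have not treated samples of fixed size.

## A Appendix

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except where a hypothesis $\lambda\ge\lambda_0$ is used, in which case they may depend on $\lambda_0$. Stirling's formula gives

$$
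w_j:=4^{-j}\binom{2j}j\asymp\sup_x\pi_j(x)\asymp\pi_j(j+1)\asymp(j+1)^{-1/2},\qquad \sup_j\pi_j(x)\le Cx^{-1/2}.\tag{7}
$$

### A.1 Details for the identities (4) and the functions $\psi_j$

Let $P_k:=H_k/\sqrt{2^kk!}$, and $P_k:=0$ for $k<0$. The standard formulae (Szegő (1975), Chapter 5) read

$$
P_k'=\sqrt{2k}\,P_{k-1},\qquad \sqrt{2k}\,P_k=2tP_{k-1}-\sqrt{2(k-1)}\,P_{k-2}\ \ (k\ge1),\qquad P_k''-2tP_k'+2kP_k=0.\tag{8}
$$

Moreover $P_{2r}(0)^2=w_r$ and

$$
L_r^{(-1/2)}(t^2)=\frac{(-1)^rH_{2r}(t)}{4^rr!}=P_{2r}(0)P_{2r}(t).
$$

Differentiating $\int_{\mathbb R}e^{-u^2}\cos(2tu)\,\mathrm du=\sqrt\pi e^{-t^2}$ a total of $2r$ times gives

$$
\int_{\mathbb R}\pi_r(u^2)\cos(2tu)\,\mathrm du=\sqrt\pi\,\phi_r(t).\tag{9}
$$

Fourier inversion yields the first identity in (4). For the second, take the even part of $\sum_kH_k(t)z^k/k!=e^{2tz-z^2}$ at $z=\mathrm iu$, and use $H_{2j}(0)=(-1)^j(2j)!/j!$.

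Put $m:=4j+1$. By (8), $\psi_j''=(t^2-m)\psi_j$, with $\psi_j(0)=1$ and $\psi_j'(0)=0$. Let $E:=(\psi_j')^2+(m-t^2)\psi_j^2$. On $[0,\sqrt m)$ we have $E'=-2t\psi_j^2\le0$ and $(E/(m-t^2))'=2t(\psi_j')^2/(m-t^2)^2\ge0$. Therefore

$$
m-t^2\le\psi_j'(t)^2+(m-t^2)\psi_j(t)^2\le m\qquad(0\le t\le\sqrt m).\tag{10}
$$

On $[\sqrt m,\infty)$ the product $\psi_j\psi_j'$ has nonnegative derivative and tends to zero, so it is nonpositive. Hence $(\psi_j')^2$ is nonincreasing there. It follows that $|\psi_j'|\le\sqrt m$ everywhere. We deduce that

$$
|\psi_j(\omega)-\psi_j(\sigma)|\le3(1+\sigma^2-\omega^2)\qquad(j\ge0,\ 0\le\omega\le\sigma).\tag{11}
$$

Indeed, if $m\ge2\sigma^2$, then $|\psi_j|\le\sqrt2$ on $[0,\sigma]$ by (10). Otherwise the left side is at most $\sqrt2\,\sigma(\sigma-\omega)\le\sqrt2(\sigma^2-\omega^2)$.

### A.2 Proof of Proposition 4

*Part i).* Let $S_k:=P_k^2+P_{k-1}^2$ and $D_k(v):=e^{-2v}S_k(\sqrt v)$. By (8), $S_k'=4tP_{k-1}^2$, and so $D_k'(v)=-2e^{-2v}P_k(\sqrt v)^2$. Integrating gives

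$$
\Lambda_r(v)=w_rD_{2r}(v)=w_re^{-2v}\big[P_{2r}(\sqrt v)^2+P_{2r-1}(\sqrt v)^2\big].\tag{12}
$$

This proves $\phi_r(\sqrt v)^2\le\Lambda_r(v)$. Since $S_k$ is nondecreasing on $[0,\infty)$, it also proves the lower bound on $\Lambda_r(v')$.

We next show that $P_{k-2}^2\le10S_k$ for $t\ge0$. This is trivial for $k\le1$, so let $k\ge2$. If $t\le\sqrt{2k}$, the recurrence in (8) gives $|P_{k-2}|\le\sqrt2(2|P_{k-1}|+|P_k|)$, and the Cauchy–Schwarz inequality applies. If $t\ge\sqrt{2k}$, the recurrence gives $0<P_0\le P_1\le\dots\le P_k$ by induction.

Consequently $D_{k-1}\le11D_k$. The function $F(v):=\int_v^\infty D_k$ equals $(D_k(v)+D_{k-1}(v))/2$, so

$$
D_k/2\le F\le6D_k=-6F'.
$$

Therefore $D_k(v')\le2F(v')\le2e^{-(v'-v)/6}F(v)\le12e^{-(v'-v)/6}D_k(v)$.

*Part ii).* For $r=0$ we have $\Lambda_0(v)=\Gamma_0(v)=e^{-2v}$, so ii) and iii) hold. Let $r\ge1$ and $m=4r+1$. Formula (12) can be written as

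$$
\Lambda_r(t^2)=w_r^2e^{-t^2}\Big[\psi_r^2+\frac{(\psi_r'+t\psi_r)^2}{4r}\Big].
$$

For $t^2\le4r$ the bracket is within absolute constant factors of $\psi_r^2+(\psi_r')^2/m$. By (10), the latter lies between $1-t^2/m$ and $(1-t^2/m)^{-1}$. This proves ii).

*Part iii).* For $v\le4r$, the preceding argument gives $\Lambda_r(v)\ge c(r+1)^{-2}e^{-v}\ge c(r+1)^{-2}\Gamma_r(v)$.

For $v=t^2>4r$, put $R(s):=t+\sqrt{t^2-2s}$. This function is decreasing on $[0,2r]$ and satisfies $R(s)=2t-2s/R(s)$. From $H_{j+1}=2tH_j-2jH_{j-1}$, induction gives $H_{j+1}(t)/H_j(t)\ge R(j)$ for $0\le j<2r$. Hence

$$
\log H_{2r}(t)\ge\int_0^{2r}\log R(s)\,\mathrm ds=2r\log R(2r)+\big(t-R(2r)/2\big)^2.
$$

Let $z:=4r/R(2r)^2\in(0,1)$. Then $(t-R(2r)/2)^2=rz$ and $vz=r(1+z)^2$. Using $r!\le e\sqrt r\,(r/e)^r$, we obtain

$$
|\phi_r(t)|\ge\frac{z^{-r}e^{r(1+z)-v}}{e\sqrt r}=\frac{z^{-r}e^{-v/(1+z)}}{e\sqrt r}.
$$

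Together with i), this proves the lower bound.

For the upper bound, the Laguerre generating function gives $\sum_r\phi_r(\sqrt s)\zeta^r=(1-\zeta)^{-1/2}e^{-s/(1-\zeta)}$. On the circle $\zeta=ze^{\mathrm i\vartheta}$ with $z<1$, we have $\mathrm{Re}\,(1-\zeta)^{-1}\ge(1+z)^{-1}$ and $|1-\zeta|\ge|\sin\vartheta|$. Cauchy's formula gives $|\phi_r(\sqrt s)|\le Cz^{-r}e^{-s/(1+z)}$. Squaring, integrating over $s\ge v$ and taking the infimum over $z$ completes the proof. □

### A.3 Proof of Theorems 1 and 6: reduction to the estimation of $\theta_r$

Assume $\lambda\ge\lambda_0>0$ and $r+1\le Tn$. Let $(Z,\kappa,\mathscr R)$ stand for either

$$
\Big(\frac{r+1}{\lambda n}U_{\lambda n,r+1},\ \kappa_r,\ \mathscr R^U_{n,\lambda,r+1}\Big)\qquad\text{or}\qquad\big(V_{\lambda n,r},\ 1,\ \mathscr R^V_{n,\lambda,r}\big).
$$

By (3), $\mathbb E[Z]=\kappa\theta_r$. Independence gives $\mathrm{Var}[U_{\lambda n,r+1}]\le\mathbb E[U_{\lambda n,r+1}]$ and

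$$
\mathrm{Var}[V_{\lambda n,r}]\le\sum_ip_i^2\pi_r(Tnp_i)=\frac{r+1}{Tn}\,\theta_{r+1}.
$$

By (7), in both cases

$$
\mathrm{Var}[Z]\le C\kappa\nu_r.\tag{13}
$$

Now take $\lfloor Tn/(r+1)\rfloor$ species of proportion $p=(r+1)/(Tn)$, and put any remaining mass on one further species. The former have total mass at least $1/2$. Given the observed sample, the indicators defining $Z$ are independent.

For a species of proportion $p$, the conditional success probability is either zero or of the form $\pi_j(\lambda np)$, where $\lambda np\ge\lambda_0/(1+\lambda_0)$. It is therefore at most $1-c$, and the conditional variance of the indicator is at least $c$ times its conditional mean. No estimator improves on the conditional expectation of $Z$, so

$$
\mathscr R\ge\mathbb E\big[\mathrm{Var}[Z\mid(N_{n,i})_{i\ge1}]\big]\ge c\,\kappa\,p\,\pi_r(r+1)\ge c\,\kappa\nu_r.\tag{14}
$$

Let $\mathscr T:=\inf_{\hat\theta}\sup_{(p_i)}\mathbb E[(\hat\theta-\theta_r)^2]$. By (13), every estimator $\hat\theta$ satisfies

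$$
\mathbb E[(\kappa\hat\theta-Z)^2]\le2\kappa^2\,\mathbb E[(\hat\theta-\theta_r)^2]+C\kappa\nu_r.\tag{15}
$$

In the same way $\kappa^2\mathscr T\le2\mathscr R+C\kappa\nu_r$. Combining this with (14) and $\kappa^2/(Tn)\le\kappa\nu_r$ gives

$$
\mathscr R\ge c\,\kappa^2\Big(\mathscr T+\frac1{Tn}\Big)+c\,\kappa\nu_r.\tag{16}
$$

### A.4 Proof of Theorems 1 and 6: upper bounds

We have $1<J\le2n$, $\epsilon<1/2$ and $\ell\le2\log n\le2J$. It follows that

$$
(1-\epsilon/T)^{-r}\le e^{2\epsilon r/T}\le e,\qquad T_*\ge T,\qquad T_*\eta\le\frac\ell{1-\epsilon}\le\ell+2,\qquad e^\ell\le\frac{3n}J.\tag{17}
$$

Define

$$
I_1:=\int_{\sqrt\eta}^\infty|\phi_r(t)|\,\mathrm dt,\qquad
I_2:=\int_0^{\sqrt\eta}|\phi_r(t)|\,e^{-T_*(\eta-t^2)/2}\big[1+T_*(\eta-t^2)\big]\mathrm dt.
$$

#### A.4.1 Bound for the bias

Fix $x\ge0$ and put $y:=\sqrt{(T-\epsilon)x}$. Note that $(1-\epsilon)^j\pi_j(x)=e^{-\epsilon x}\pi_j((1-\epsilon)x)$. By (11) we may sum under the integral in (5), and the second identity in (4) gives

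$$
\sum_{j\ge0}\pi_j(x)f_j=\frac{e^{-\epsilon x}}{(1-\epsilon/T)^r}\,\frac2{\sqrt\pi}\int_0^{\sqrt\eta}\phi_r(t)\Big[\cos(2ty)-e^{-T_*(\eta-t^2)/2}\cos(2y\sqrt\eta)\Big]\mathrm dt.
$$

The first identity in (4) gives

$$
\pi_r(Tx)=\frac{e^{-\epsilon x}}{(1-\epsilon/T)^r}\,\pi_r(y^2)=\frac{e^{-\epsilon x}}{(1-\epsilon/T)^r}\,\frac2{\sqrt\pi}\int_0^\infty\phi_r(t)\cos(2ty)\,\mathrm dt.
$$

By (17), the two expressions differ by at most $C(I_1+I_2)$. Since $\mathbb E[\hat V^*_{\lambda n,r}]=\sum_ip_i\sum_j\pi_j(np_i)f_j$, we conclude that

$$
|\mathbb E[\hat V^*_{\lambda n,r}]-\theta_r|\le C(I_1+I_2).
$$

#### A.4.2 Bound for the variance

By (11) and (17), $|f_j|\le C(1-\epsilon)^je^{\ell/2}I_2$. Also $(j+1)(1-\epsilon)^{2j}\le1/\epsilon=2J$. Independence across species gives

$$
\mathrm{Var}[\hat V^*_{\lambda n,r}]\le\frac1n\sum_ip_i\sum_{j\ge0}\pi_j(np_i)(j+1)f_j^2\le C\,\frac{Je^\ell}n\,I_2^2\le CI_2^2.
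$$

#### A.4.3 Bound for the mean square error

We have shown that $\mathbb E[(\hat V^*_{\lambda n,r}-\theta_r)^2]\le C(I_1^2+I_2^2)$. Proposition 4 i) gives

$$
I_1\le\sqrt{12\Lambda_r(\eta)}\int_{\sqrt\eta}^\infty e^{-(t^2-\eta)/12}\,\mathrm dt\le C\sqrt{\frac{\Lambda_r(\eta)}{1+\eta}}.
$$

Suppose that $\lambda\ge\lambda_0>1$, and put $\delta_0:=1/2-1/(1+\lambda_0)>0$. For $s=\eta-t^2\ge0$, Proposition 4 i) gives $|\phi_r(t)|\le e^s\sqrt{\Lambda_r(\eta)}$. Moreover

$$
e^{s-T_*s/2}(1+T_*s)\le e^{-\delta_0T_*s}(1+T_*s)\le Ce^{-\delta_0s}.
$$

Since $s\ge\sqrt\eta(\sqrt\eta-t)$, we get

$$
I_2\le C\sqrt{\Lambda_r(\eta)}\,\min\{\eta^{1/2},\eta^{-1/2}\}\le C\sqrt{\frac{\Lambda_r(\eta)}{1+\eta}}.
$$

With (15), this proves the upper bounds in Theorem 1.

For arbitrary $\lambda>0$ we have $I_1\le C\sqrt\Xi$. Also $|\phi_r(t)|e^{-T_*(\eta-t^2)/2}\le\sqrt\Xi$ on $[0,\sqrt\eta]$, so $I_2\le\sqrt\eta\,(\ell+3)\sqrt\Xi$. With (15), this proves the upper bounds in Theorem 6. □

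### A.5 Proof of Theorems 1 and 6: lower bounds

We first construct a signed density that changes $\theta_r$ appreciably and the expected frequency counts very little. We then turn it into two priors on $(p_i)_{i\ge1}$.

#### A.5.1 The perturbation

**Lemma 8** *Let $T\ge1$, $r\ge0$ and $v\ge1$. There are functions $a:\mathbb R\to\mathbb R$ and $g:\mathbb R\to(0,\infty)$ with $\int(|a|+g)\le C$ such that, writing $d_j:=\int\pi_j(u^2)a(u)\,\mathrm du$ and $q_j:=\int\pi_j(u^2)g(u)\,\mathrm du$,*

$$
\int\pi_r(Tu^2)a(u)\,\mathrm du\ge c\sqrt{\frac{\Lambda_r(v)}v},\qquad
\sum_{j\ge0}\frac{d_j^2}{(j+1)q_j}\le\frac{C\,Te^{-Tv}}{Tv+r/T}.\tag{18}
$$

*The constants are absolute.*

*Proof.* Put $\sigma:=\sqrt{Tv}\ge1$, $\beta:=\sigma/T\le\sigma$ and $b:=\sqrt{r/T}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes outside $[0,22]$ and equals one on $[1,21]$. Define

$$
A(\omega):=\chi\Big(\frac{\omega^2}T-v\Big)\frac{\phi_r(\omega/\sqrt T)}{\sqrt{\Lambda_r(v)}},\qquad
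a(u):=\int_{\mathbb R}A(\omega)\cos(2\omega u)\,\mathrm d\omega,
$$

$$
g(u):=\frac\sigma{\sigma^2+u^2}+\frac\sigma{\sigma^2+(|u|-b)^2}.
$$

Then $\int g\le3\pi$. The function $A$ is smooth and even. Its support lies in $\{\sigma\le|\omega|\le\sqrt{23}\,\sigma\}$ and has measure at most $22/\beta$.

*Step 1: the effect on the target.* By (9),

$$
\int\pi_r(Tu^2)a(u)\,\mathrm du=\sqrt{\frac\pi{\Lambda_r(v)}}\int_{\mathbb R}\chi(t^2-v)\phi_r(t)^2\,\mathrm dt\ge\frac{\sqrt\pi\,[\Lambda_r(v+1)-\Lambda_r(v+21)]}{2\sqrt{(v+22)\Lambda_r(v)}}.
$$

Proposition 4 i) gives $\Lambda_r(v+21)\le\Lambda_r(v+1)/2$ and $\Lambda_r(v+1)\ge e^{-2}\Lambda_r(v)$. This proves the first inequality in (18).

*Step 2: the integral of $|a|$.* Write $A=\xi Q$, where

$$
\xi(\omega):=\chi(\omega^2/T-v)\,e^{v-\omega^2/T},\qquad Q(\omega):=e^{-v}\Lambda_r(v)^{-1/2}P_{2r}(0)P_{2r}(\omega/\sqrt T).
$$

Since $1/T\le\beta^2$, we have $|\xi|\le1$, $|\xi'|\le C\beta$ and $|\xi''|\le C\beta^2$. On the support of $\xi$, formulae (8) and (12) and the monotonicity of $\Lambda_r$ give $|Q|\le C$ and $|Q'|\le Cb$. By (8), $Q''+4b^2Q=(2\omega/T)Q'$. Hence

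$$
|A|\le C,\qquad|A'|\le C(\beta+b),\qquad|A''+4b^2A|\le C\beta(\beta+b).\tag{19}
$$

For $s>0$ define $W_s(u):=1+\big[(u^2-b^2)/(s(s+b))\big]^2$. Then

$$
s^2+(|u|-b)^2\le4s^2W_s(u).\tag{20}
$$

This is clear if $||u|-b|\le s$. Otherwise it follows from $|u|+b\ge\max\{s,b\}\ge(s+b)/2$.

The cosine transform of $A''+4b^2A$ is $4(b^2-u^2)a(u)$. Plancherel's theorem and (19) therefore give $\int a^2W_\beta\le C/\beta$. By (20), $\int W_\beta^{-1}\le C\beta$. The Cauchy–Schwarz inequality yields $\int|a|\le C$.

*Step 3: Hermite coefficients.* Put $u_j:=\sqrt{j+1/4}$ and $h_j(\omega):=\pi^{-1/4}e^{-\omega^2/2}P_{2j}(\omega)$. The $h_j$ are orthonormal in $L^2(\mathbb R)$ and satisfy $\mathcal Hh_j=4u_j^2h_j$, where $\mathcal H:=-\mathrm d^2/\mathrm d\omega^2+\omega^2$. We claim that every $F\in L^2(\mathbb R)$ vanishing on $(-\sigma,\sigma)$ satisfies

$$
\sum_{j\ge0}\langle F,h_j\rangle^2\Big(1+\frac{\sigma^2}{u_j^2}\Big)\le5\|F\|^2.\tag{21}
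$$

To see this, let $F_k:=\sum_{j\le k}\langle F,h_j\rangle h_j/(4u_j^2)$ and $s_k:=\langle F,F_k\rangle$. Then $s_k=\langle F_k,\mathcal HF_k\rangle\ge\|\omega F_k\|^2$. The support condition gives $s_k\le\sigma^{-1}\|F\|\,\|\omega F_k\|$. Thus $s_k\le\|F\|^2/\sigma^2$, and (21) follows on adding Bessel's inequality.

Let $G:=e^{-\omega^2/2}A$ and $c_j:=\langle G,h_j\rangle$. By (9), $d_j=\sqrt\pi\int A\phi_j$, so $d_j^2=\pi^{3/2}w_jc_j^2$. We have

$$
(\mathcal H-4b^2)G=e^{-\omega^2/2}\big[A+2\omega A'-(A''+4b^2A)\big].
$$

By (19), both $G$ and $(\mathcal H-4b^2)G/(4\sigma(\sigma+b))$ are bounded by $Ce^{-\sigma^2/2}$. Both vanish outside the support of $A$. Applying (21) to each and adding gives

$$
\sum_{j\ge0}c_j^2\,W_\sigma(u_j)\Big(1+\frac{\sigma^2}{u_j^2}\Big)\le\frac{CTe^{-\sigma^2}}\sigma.\tag{22}
$$

*Step 4: the effect on the counts.* For $0\le s\le1$ we have $\pi_j((\sqrt j+s)^2)\ge e^{-2s^2}\pi_j(j)$. This is immediate for $j=0$, and follows from $\log(1+z)\ge z-z^2/2$ for $j\ge1$. Since $\sigma\ge1$, also $g(\sqrt j+s)\ge c\,g(u_j)$. Therefore $q_j\ge c\,w_jg(u_j)$.

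For $u\ge0$, inequality (20) and $u^2+(u-b)^2\ge b^2/2$ give

$$
(\sigma^2+u^2)g(u)=\sigma\,\frac{2\sigma^2+u^2+(u-b)^2}{\sigma^2+(u-b)^2}\ge\frac{\sigma^2+b^2}{8\sigma W_\sigma(u)}.
$$

Consequently

$$
\sum_{j\ge0}\frac{d_j^2}{(j+1)q_j}\le C\sum_{j\ge0}\frac{c_j^2}{u_j^2\,g(u_j)}\le\frac{C\sigma}{\sigma^2+b^2}\sum_{j\ge0}c_j^2\,W_\sigma(u_j)\Big(1+\frac{\sigma^2}{u_j^2}\Big).
$$

By (22), this is the second inequality in (18). □

#### A.5.2 The two priors

**Lemma 9** *Let $v\ge1$ and $0<\alpha\le1$ satisfy $\alpha^2nTe^{-Tv}\le2(Tv+r/T)$. Then, with an absolute constant,*

$$
\mathscr T+\frac1{Tn}\ge c\,\alpha^2\,\frac{\Lambda_r(v)}v.
$$

*Proof.* Take $a$ and $g$ from Lemma 8. For a small absolute constant $\delta\in(0,1)$, define the positive measures $\mu_\pm(\mathrm du):=\delta(g+|a|\pm\alpha a)\,\mathrm du$. Draw a Poisson process on $\mathbb R\setminus\{0\}$ with intensity $nu^{-2}\mu_\pm(\mathrm du)$, and let $(x_i)$ be the squares of its points. Their sum $X$ has mean at most $C\delta n$.

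If $X\le n/2$, let the population consist of species with proportions $x_i/n$ and one large species with proportion $1-X/n$. Otherwise, which has probability at most $C\delta$, let it consist of a single species. This defines two priors.

*Step 1: the two laws of the data are close.* Given $(x_i)$, let $N_i$ be independent Poisson variables with means $x_i$. Put $N':=\sum_iN_i$ and $M_j':=\#\{i:N_i=j\}$. By the marking theorem (Kingman (1993)), the variables $M'_{j+1}$, $j\ge0$, are independent and Poisson with means

$$
m_j^\pm=\frac n{j+1}\int\pi_j(u^2)\,\mu_\pm(\mathrm du).
$$

Two products of Poisson laws with means $(m_j)$ and $(m_j')$ have Hellinger affinity $\exp\{-\frac12\sum_j(\sqrt{m_j}-\sqrt{m_j'})^2\}$. Their squared total variation distance is therefore at most $\sum_j(\sqrt{m_j}-\sqrt{m_j'})^2$. In our case, by (18) and the hypothesis on $\alpha$, this sum is at most

$$
\sum_{j\ge0}\frac{(m_j^+-m_j^-)^2}{m_j^++m_j^-}\le2\delta\alpha^2n\sum_{j\ge0}\frac{d_j^2}{(j+1)q_j}\le C\delta.
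$$

On $\{X\le n/2\}$, the observed counts $(M_{n,j})$ arise from $(M_j')$ by adding one species whose frequency is Poisson with mean $n-X$. Replace this mean by $(n-N')_+$, which is a function of $(M_j')$. By the same bound for Poisson laws, the law of the resulting counts differs from that of $(M_{n,j})$ in total variation by at most

$$
\mathbb P[X>n/2]+\sqrt{2/n}\ \mathbb E|N'-X|\le C\delta+\sqrt{2\mathbb E[X]/n}\le C\sqrt\delta.
$$

After the replacement, the counts are obtained from $(M_j')$ by the same randomization under both priors. So the two laws of $(M_{n,j})$ are within $C\sqrt\delta$ of each other. Fix $\delta$ so that this distance and $\mathbb P[X>n/2]$ are both at most $1/8$.

To cover estimators that use the labels, list the proportions in decreasing order and permute the first $K$ labels uniformly at random. The probability of observing any other label tends to zero as $K\to\infty$. When no other label is observed, the conditional law of the sample given $(M_{n,j})$ does not depend on the proportions. For large $K$, the two laws of the whole observed sample are therefore within $1/4$ in total variation.

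*Step 2: the two laws of $\theta_r$ are separated.* Let $Y:=n^{-1}\sum_ix_i\pi_r(Tx_i)$. By Campbell's formulae and (7),

$$
y_\pm:=\mathbb E_\pm[Y]=\int\pi_r(Tu^2)\,\mu_\pm(\mathrm du),\qquad
\mathrm{Var}_\pm[Y]=\frac1n\int u^2\pi_r(Tu^2)^2\,\mu_\pm(\mathrm du)\le\frac C{Tn}.
$$

By (18), $\Delta:=y_+-y_-\ge c\,\alpha\sqrt{\Lambda_r(v)/v}$. On $\{X\le n/2\}$ we have $|\theta_r-Y|\le\pi_r(T(n-X))\le C/\sqrt{Tn}$.

Let $C_1$ be a large absolute constant. If $\Delta^2\le C_1/(Tn)$, the lemma is immediate. Otherwise, by Chebyshev's inequality, $|\theta_r-y_\pm|\le\Delta/4$ with probability at least $3/4$ under the respective prior.

By Step 1, any estimator $\hat\theta$ falls on the wrong side of $(y_++y_-)/2$ with probability at least $3/8$ under one of the priors. Under that prior, $|\hat\theta-\theta_r|\ge\Delta/4$ with probability at least $1/8$. Hence $\mathscr T\ge\Delta^2/128$. □

#### A.5.3 Choice of $v$ and $\alpha$

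We use $Te^{-T}\le1$ and $ne^{-\ell}\le J$.

For Theorem 1 take $v=\eta+1$ and $\alpha=1$. Then $nTe^{-Tv}\le J$, while

$$
Tv+r/T\ge\ell+r/T\ge J-\log J\ge J/2.
$$

So Lemma 9 applies. With Proposition 4 i), it gives $\mathscr T+1/(Tn)\ge c\,\Lambda_r(\eta)/(1+\eta)$.

For Theorem 6 let $s\in[0,\eta]$ attain the maximum defining $\Xi$. Take $v=s+1$ and $\alpha^2=e^{-T(\eta-s)}/\log n$. Then

$$
\alpha^2nTe^{-Tv}\le J/\log n\le1+r/T\le Tv+r/T.
$$

Since $v\le3\log n$, Lemma 9 and Proposition 4 i) give $\mathscr T+1/(Tn)\ge c\,\Xi/\log^2n$.

In both cases (16) completes the proof. □

### A.6 Proofs of Corollaries 2, 3, 5 and 7

*Corollary 2.* By (12), $e^{2v}\Lambda_r(v)$ is a polynomial of degree $2r$ in $v$, and it is positive on $[0,\infty)$. Hence, with constants depending on $r$,

$$
\frac{\Lambda_r(v)}{1+v}\asymp(1+v)^{2r-1}e^{-2v}\qquad(v\ge0).\tag{23}
$$

For fixed $r$ and $\lambda>1$ we have $\eta\asymp\log n$, $e^{-2\eta}\asymp(\log n/n)^{2/T}$, $\kappa_r\asymp1$ and $\nu_r\asymp1/n$. Substitute these into Theorem 1, shifting the index by one for part i). □

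*Corollary 3.* For $\lambda\ge2$ and large $n$, Theorem 1 and (23) give

$$
c_r(1+\eta)^{2r-1}e^{-2\eta}\le\mathscr R_{n,\lambda}\le C_r\big[(1+\eta)^{2r-1}e^{-2\eta}+1/n\big].
$$

Fix $\varepsilon\in(0,1)$, then take $\delta$ small and $n$ large. The risk exceeds $\delta$ whenever $2\eta\le(1-\varepsilon)\log(1/\delta)$. It is at most $\delta$ whenever $2\eta\ge(1+\varepsilon)\log(1/\delta)$. The claim follows because $\eta=\ell/(1+\lambda)$ and $\ell/\log n\to1$ uniformly in $\lambda$. □

*Corollary 5.* In the notation of A.3, the null estimator has risk

$$
\mathscr N=\sup_{(p_i)}\mathbb E[Z^2]\asymp\frac{\kappa^2}{r+1}+\kappa\nu_r.
$$

The upper bound follows from (7) and (13). The lower bound follows from the population used for (14), for which $\theta_r\ge\pi_r(r+1)/2$. By Theorem 1,

$$
\frac{\mathscr R}{\mathscr N}\asymp\frac{\Theta+\zeta}{1+\zeta},\qquad\text{where}\quad\Theta:=\frac{(r+1)\Lambda_r(\eta)}{1+\eta},\quad\zeta:=\frac{(r+1)^{3/2}}{\kappa Tn}.
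$$

We have $ce^{-2\eta}/(1+\eta)\le\Theta\le Ce^{-\eta}$. The lower bound follows from Proposition 4 i) and $\Lambda_r(0)=w_r^2$. The upper bound follows from part ii) if $\eta\le2r$, and from part iii) with $z=1$ if $\eta>2r$.

Thus $\mathscr R/\mathscr N\to0$ if and only if $\zeta\to0$ and $\eta\to+\infty$. If $\zeta\to0$, then eventually $r/T\le n^{2/3}$, so $\ell\asymp\log n$. In that case $\eta\to+\infty$ is equivalent to $\lambda=o(\log n)$. □

*Corollary 7.* Here $\ell/\log n\to1$. By Proposition 4 iii), with $z=e^y$,

$$
\log\Xi=\max_{0\le s\le\eta}\ \inf_{y\le0}\Big\{-T(\eta-s)-2ry-\frac{2s}{1+e^y}\Big\}+O(\log\log n).
$$

The expression in braces is continuous, affine in $s$ and convex in $y\le0$. Since $s$ ranges over a compact interval, the minimax theorem allows us to exchange the maximum and the infimum. The maximum over $s$ is then attained at an endpoint, which gives

$$
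\log\Xi=-\ell\,\gamma(\lambda,r/\ell)+O(\log\log n).
$$

The function $\gamma(\lambda,\cdot)$ is finite, convex and lower semicontinuous on $[0,\infty)$, and hence continuous. So $\Xi=n^{-\gamma(\lambda,\rho)+o(1)}$. Finally $\nu_r=n^{-1+o(1)}$, $\kappa_r=n^{-h+o(1)}$ and $\gamma\le1$. Theorem 6 gives both claims. □
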